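# On the complementarity of Augmented Lagrangian sequences in nonlinear conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Gómez, Haeser, Mito, and Ramos studied the safeguarded Augmented Lagrangian method for continuously differentiable problems over a finite-dimensional closed convex cone. They proved that every feasible limit point satisfies the Approximate Gradient Projection (AGP) condition. They also proved that it satisfies the Complementary Approximate Karush-Kuhn-Tucker (CAKKT) condition if the infeasibility measure obeys a generalized Łojasiewicz inequality at that point. We give a simpler proof of both statements under the same hypotheses. The multiplier of the method is the quadratic penalty multiplier plus a bounded vector, and a sign argument removes the penalty part from the AGP estimate. As a result, no estimate of the norm of the multipliers is needed, and one computation covers bounded and unbounded penalty parameters. The proof also shows that the AGP complementarity residual vanishes along the whole sequence, whether or not there is a feasible limit point.

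**Key words:** Nonlinear conic optimization, Augmented Lagrangian method, Sequential optimality conditions, Moreau's decomposition.

## 1 Introduction

Let $\mathbb{E}$ be a finite-dimensional real inner product space, let $\mathcal{K}\subseteq\mathbb{E}$ be a nonempty closed convex cone, and let $f:\mathbb{R}^n\to\mathbb{R}$ and $G:\mathbb{R}^n\to\mathbb{E}$ be continuously differentiable. This note concerns the *nonlinear conic programming* problem

$$
\begin{aligned}
&\underset{x\in\mathbb{R}^n}{\text{Minimize}} && f(x),\\
&\text{subject to} && G(x)\in\mathcal{K}.
\end{aligned}
\tag{NCP}
$$

Suitable choices of $\mathcal{K}$ give *nonlinear programming* (NLP) and nonlinear semidefinite and second-order cone programming. The cone need not be self-dual or have interior points.

A minimizer of (NCP) may have no Lagrange multiplier. For this reason, limit points of algorithms are often described by *sequential optimality conditions*, which ask for the Karush-Kuhn-Tucker conditions only asymptotically [2]. Two of the strongest are the *Approximate Gradient Projection* (AGP) condition of Martínez and Svaiter [10] and the *Complementary Approximate Karush-Kuhn-Tucker* (CAKKT) condition of Andreani, Martínez, and Svaiter [4], both introduced for NLP. In [4], the latter was linked to the Augmented Lagrangian method through a generalized Łojasiewicz inequality.

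Andreani, Gómez, Haeser, Mito, and Ramos [1] extended both conditions to (NCP). Their main result has two parts: feasible limit points of the safeguarded Augmented Lagrangian method satisfy AGP [1, Theorem 4.1], and they satisfy CAKKT under the generalized Łojasiewicz inequality [1, Theorem 4.2]. Each part is proved once for unbounded and once for bounded penalty parameters, which makes four arguments in all.

The closest related proofs that we know are divided in the same way. Kanzow, Steck, and Wachsmuth [9, Theorems 6.3 and 6.4] had earlier obtained AGP-type complementarity for pointwise inequality constraints in function spaces, using the lattice structure. Fukuda, Gómez, Haeser, and Mito [7, Theorem 2.5] later adapted the AGP proof of [1] to varying cones, with a compactness argument in the bounded case. Steck [11] proved an asymptotic normality property of the multipliers for general convex sets, but the resulting optimality condition does not imply AGP; see [1, Remark 3].

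Here we derive both parts of the result from one decomposition of the multiplier $\Lambda^k$ associated with the iterate $x^k$ and the penalty parameter $\rho_k$:

$$
\Lambda^k=\rho_k\Pi_{\mathcal{K}^\circ}(G(x^k))+W^k,\qquad \{W^k\}_{k\in\mathbb{N}}\text{ bounded},
$$

where $\Pi_{\mathcal{K}^\circ}$ is the projection onto the polar cone. The boundedness of $W^k$ is known. It serves to control the gradient of the infeasibility measure in the proof of [1, Theorem 4.2], and also in that of [8, Theorem 3.7], which follows [3]. Our observation is that it settles AGP as well, because the possibly unbounded first term enters the relevant inner product with a favorable sign and can be dropped. This replaces the two arguments for AGP by a single inequality, valid at every iteration. For CAKKT, we keep the idea of the unbounded case of [1], which takes two lines once the decomposition is available and covers the bounded case too.

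Section 2 collects the definitions and three textbook facts on projections. Section 3 contains the algorithm, the proofs, and a comparison with the earlier ones. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notation and projections onto cones

The polar of $\mathcal{K}$ is $\mathcal{K}^\circ:=\{w\in\mathbb{E}:\langle w,z\rangle\le 0\text{ for all }z\in\mathcal{K}\}$. We write $\Pi_{\mathcal{K}}$ and $\Pi_{\mathcal{K}^\circ}$ for the orthogonal projections onto these cones, and $DG(x)^*$ for the adjoint of the derivative of $G$ at $x$. The only results we use without proof are the following; see [5, Theorem 6.30, Proposition 4.16, and Corollary 12.31].

**Lemma 2.1.** *The projections onto $\mathcal{K}$ and $\mathcal{K}^\circ$ have the following properties:*

1. *(Moreau's decomposition) $w=\Pi_{\mathcal{K}}(w)+\Pi_{\mathcal{K}^\circ}(w)$ and $\langle\Pi_{\mathcal{K}}(w),\Pi_{\mathcal{K}^\circ}(w)\rangle=0$ for all $w\in\mathbb{E}$;*
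2. *both projections are nonexpansive, that is, Lipschitz continuous with constant $1$;*
3. *the function $w\mapsto\frac12\|\Pi_{\mathcal{K}^\circ}(w)\|^2=\frac12\operatorname{dist}(w,\mathcal{K})^2$ is differentiable, with gradient $\Pi_{\mathcal{K}^\circ}(w)$.*

### 2.2 Sequential optimality conditions for NCP

The two conditions are those of [1, Definitions 3.2 and 3.3].

**Definition 2.1** (AGP). A feasible point $\bar x$ of (NCP) satisfies AGP when some sequences $\{x^k\}_{k\in\mathbb{N}}\to\bar x$ and $\{\Lambda^k\}_{k\in\mathbb{N}}\subset\mathcal{K}^\circ$ fulfill

$$
\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0, \tag{1}
$$

$$
\langle\Lambda^k,\Pi_{\mathcal{K}}(G(x^k))\rangle\to0. \tag{2}
$$

**Definition 2.2** (CAKKT). A feasible point $\bar x$ of (NCP) satisfies CAKKT when the sequences of Definition 2.1 can be chosen so that, in addition,

$$
\langle\Lambda^k,\Pi_{\mathcal{K}^\circ}(G(x^k))\rangle\to0. \tag{3}
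$$

## 3 Convergence of the Augmented Lagrangian algorithm

For $\rho>0$ and $\Lambda\in\mathcal{K}^\circ$, the Augmented Lagrangian of (NCP) is

$$
L_\rho(x,\Lambda):=f(x)+\frac{\rho}{2}\left\|\Pi_{\mathcal{K}^\circ}\left(G(x)+\frac{\Lambda}{\rho}\right)\right\|^2-\frac{\|\Lambda\|^2}{2\rho}.
$$

We study the method of [1, Algorithm 1] without modification.

---

**Algorithm 1** Safeguarded Augmented Lagrangian

**Inputs:** positive tolerances $\varepsilon_k\to0$; a nonempty compact convex set $\mathcal{B}\subset\mathcal{K}^\circ$; numbers $\tau>1$, $\sigma\in(0,1)$, and $\rho_0>0$; and $\widehat\Lambda^0\in\mathcal{B}$. By convention, $\|V^{-1}\|=\infty$.

For $k=0,1,2,\dots$:

1. Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\widehat\Lambda^k)\|\le\varepsilon_k$.
2. Put $\Lambda^k:=\rho_k\Pi_{\mathcal{K}^\circ}\big(G(x^k)+\widehat\Lambda^k/\rho_k\big)$ and select any $\widehat\Lambda^{k+1}\in\mathcal{B}$.
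3. Put $V^k:=(\widehat\Lambda^k-\Lambda^k)/\rho_k$.
4. Keep $\rho_{k+1}:=\rho_k$ if $\|V^k\|\le\sigma\|V^{k-1}\|$, and take any $\rho_{k+1}\ge\tau\rho_k$ if not.

---

Let $M:=\max\{\|\Lambda\|:\Lambda\in\mathcal{B}\}$. Step 2 gives $\Lambda^k\in\mathcal{K}^\circ$. By item 3 of Lemma 2.1 and Step 1,

$$
\nabla f(x^k)+DG(x^k)^*\Lambda^k=\nabla_xL_{\rho_k}(x^k,\widehat\Lambda^k)\to0. \tag{4}
$$

If the test in Step 4 fails infinitely often, then $\rho_k\to\infty$, and otherwise $V^k\to0$. Thus

$$
\min\{M/\rho_k,\|V^k\|\}\to0. \tag{5}
$$

Nothing else about the penalty update will be needed. The first theorem contains [1, Theorem 4.1].

**Theorem 3.1.** *At every iteration of Algorithm 1,*

$$
|\langle\Lambda^k,\Pi_{\mathcal{K}}(G(x^k))\rangle|\le M\min\{M/\rho_k,\|V^k\|\}. \tag{6}
$$

*Consequently, (1) and (2) hold along the whole sequence, and every feasible limit point of $\{x^k\}_{k\in\mathbb{N}}$ satisfies AGP.*

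*Proof.* Write

$$
p^k:=\Pi_{\mathcal{K}}(G(x^k)),\qquad q^k:=\Pi_{\mathcal{K}^\circ}(G(x^k)),\qquad s^k:=\Pi_{\mathcal{K}}\big(G(x^k)+\widehat\Lambda^k/\rho_k\big).
$$

By Step 2 and the nonexpansiveness of $\Pi_{\mathcal{K}^\circ}$,

$$
W^k:=\Lambda^k-\rho_kq^k\quad\text{satisfies}\quad\|W^k\|\le\|\widehat\Lambda^k\|\le M. \tag{7}
$$

Moreau's decomposition gives $\langle\Lambda^k,s^k\rangle=\langle q^k,p^k\rangle=0$, while $\langle\Lambda^k,p^k\rangle\le0$ and $\langle q^k,s^k\rangle\le0$ by polarity. Hence

$$
0\le-\langle\Lambda^k,p^k\rangle\le-\langle\Lambda^k,p^k\rangle-\rho_k\langle q^k,s^k\rangle=\langle W^k,s^k-p^k\rangle\le M\|s^k-p^k\|. \tag{8}
$$

Moreau's decomposition and Step 3 also give $s^k=G(x^k)+V^k$. So $s^k$ is the projection onto $\mathcal{K}$ of both $G(x^k)+\widehat\Lambda^k/\rho_k$ and $G(x^k)+V^k$, and nonexpansiveness yields $\|s^k-p^k\|\le\min\{M/\rho_k,\|V^k\|\}$. This proves (6).

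Now (1) is (4), and (2) follows from (5) and (6). Any subsequence along which $x^k$ converges to a feasible point therefore meets Definition 2.1. $\square$

For CAKKT, consider the infeasibility measure and its gradient, obtained from item 3 of Lemma 2.1:

$$
\Psi(x):=\tfrac12\|\Pi_{\mathcal{K}^\circ}(G(x))\|^2,\qquad\nabla\Psi(x)=DG(x)^*\Pi_{\mathcal{K}^\circ}(G(x)).
$$

As in [1, 4], $\Psi$ satisfies the *generalized Łojasiewicz inequality* at $\bar x$ if, on some ball centered at $\bar x$, there is a continuous real function $\psi$ with $\psi(\bar x)=0$ and

$$
|\Psi(x)-\Psi(\bar x)|\le\psi(x)\|\nabla\Psi(x)\|. \tag{9}
$$

The second theorem is [1, Theorem 4.2].

**Theorem 3.2.** *Let $\{x^k\}_{k\in\mathbb{N}}$ be generated by Algorithm 1. Every feasible limit point $\bar x$ at which $\Psi$ satisfies the generalized Łojasiewicz inequality is a CAKKT point.*

*Proof.* Keep the notation above and take limits along a subsequence with $x^k\to\bar x$. By Theorem 3.1, only (3) remains to be checked. By (4), (7), and the continuity of $\nabla f$ and $DG$, the vectors

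$$
\rho_k\nabla\Psi(x^k)=DG(x^k)^*\Lambda^k-DG(x^k)^*W^k
$$

are bounded along this subsequence. Feasibility of $\bar x$ gives $\Psi(\bar x)=0$ and $q^k\to0$. Thus, by (7) and (9), for large $k$,

$$
|\langle\Lambda^k,q^k\rangle|=|\langle W^k,q^k\rangle+2\rho_k\Psi(x^k)|\le M\|q^k\|+2\psi(x^k)\|\rho_k\nabla\Psi(x^k)\|\to0.\qquad\square
$$

This completes the proof of the main result of [1]. The following remarks compare it with the earlier proofs.

**Remark 1.** The simplification comes from (8). That line is the classical computation showing that the normal cone mapping is monotone, applied to the normal vectors $\Lambda^k$ at $s^k$ and $\rho_kq^k$ at $p^k$. One of the two nonnegative terms in that computation is exactly the AGP residual.

When $\rho_k\to\infty$, the proofs in [1, 7] bound the residual by $\|\Lambda^k\|\,\|s^k-p^k\|$, and they must then use feasibility of the limit point to show that $\Lambda^k/\rho_k\to0$. Bounded penalty parameters require a second argument. In [1], it consists of proving that $\Lambda^k-\widehat\Lambda^k\to0$, that $\Lambda^k$ is bounded, and that $\rho_k(s^k-p^k)\to0$. In [7], it consists of extracting a limit of $\widehat\Lambda^k$ and analyzing the fixed-point equation that this limit satisfies.

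Each of our two bounds on $\|s^k-p^k\|$ appears, up to scaling, in one of the cases of [1]. Once (8) replaces the factor $\|\Lambda^k\|$ by the constant $M$, the remaining steps of both cases become unnecessary.

The earlier bound cannot give the whole-sequence statement of Theorem 3.1. For example, take $\mathcal{K}=\mathbb{R}^2_-$, $f\equiv0$, the infeasible constraint $G\equiv(1,-1)$, $\widehat\Lambda^k\equiv(0,1)$, and $\rho_0\ge1$. Then $\Lambda^k=(\rho_k,0)$ and $s^k-p^k=(0,1/\rho_k)$. Hence $\|\Lambda^k\|\,\|s^k-p^k\|=1$ for every $k$, whereas the bound (6) tends to zero.

**Remark 2.** The proof of (6) involves only one iteration and does not use $\widehat\Lambda^k\in\mathcal{K}^\circ$. This has two consequences.

(a) The cone may change with $k$. If iteration $k$ uses an arbitrary nonempty closed convex cone $\mathcal{K}^k$ and $\|\widehat\Lambda^k\|\le M$, then (4)–(6) give (1) and $\langle\Lambda^k,\Pi_{\mathcal{K}^k}(G(x^k))\rangle\to0$. This recovers [7, Theorem 2.5] without the lemma on convergence of the projections $\Pi_{\mathcal{K}^k}$ that is used there.

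(b) The constant $M$ in (6) may be replaced by $\|\widehat\Lambda^k\|$. So the AGP conclusion holds without a fixed set $\mathcal{B}$, provided that $\widehat\Lambda^k$ is bounded when $\rho_k$ is bounded and that $\|\widehat\Lambda^k\|^2/\rho_k\to0$ when $\rho_k\to\infty$. The elastic safeguard studied for NLP in [6, Section 2.2] has these properties.

We do not claim either extension for Theorem 3.2.

## 4 Final remarks

The two complementarity conditions (2) and (3) pair the multiplier with the two Moreau components of $G(x^k)$, and the decomposition $\Lambda^k=\rho_kq^k+W^k$ handles both. In (2), the penalty part $\rho_kq^k$ is removed by orthogonality and polarity. That condition therefore holds along every sequence generated by Algorithm 1, regardless of feasibility and of the accuracy of the subproblem solutions. In (3), the penalty part survives as $2\rho_k\Psi(x^k)$. The only role of the generalized Łojasiewicz inequality is to drive this term to zero as the iterates approach a feasible point.

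## References

[1] Andreani R, Gómez W, Haeser G, Mito LM, Ramos A (2022) On optimality conditions for nonlinear conic programming. *Mathematics of Operations Research* 47(3):2160–2185. Numbering follows the version of April 20, 2021.

[2] Andreani R, Haeser G, Martínez JM (2011) On sequential optimality conditions for smooth constrained optimization. *Optimization* 60:627–641.

[3] Andreani R, Haeser G, Prado RW, Secchin LD (2025) Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*, revised July 2026.

[4] Andreani R, Martínez JM, Svaiter BF (2010) A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization* 20:3533–3554.

[5] Bauschke HH, Combettes PL (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer, Cham).

[6] Birgin EG, De Marchi A, Mehlitz P (2026) Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697.

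[7] Fukuda M, Gómez W, Haeser G, Mito LM (2024) Exploiting cone approximations in an augmented Lagrangian method for conic optimization. arXiv:2406.00854, version of April 2025.

[8] Kanzow C, Krüger J (2026) Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567.

[9] Kanzow C, Steck D, Wachsmuth D (2018) An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM Journal on Control and Optimization* 56(1):272–291. Numbering follows arXiv:1807.04467.

[10] Martínez JM, Svaiter BF (2003) A practical optimality condition without constraint qualifications for nonlinear programming. *Journal of Optimization Theory and Applications* 118:117–133.

[11] Steck D (2018) *Lagrange Multiplier Methods for Constrained Optimization and Variational Problems in Banach Spaces*. PhD thesis, Universität Würzburg.
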